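# Optimal Rates of Convergence for Estimating Toeplitz Covariance Matrices under Outlier Patches of Arbitrary Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outliers in time series occur singly, in bursts, and as entire faulty records. This paper determines how their lengths affect the estimation of a Toeplitz covariance matrix under the spectral norm. The data are $n$ independent centered Gaussian records of length $p$. For each $j$, an adversary overwrites up to $s_j$ patches of length at most $2^j$. We consider the two parameter spaces of smoothness $\beta$ studied by Cai, Ren and Zhou, under their bandwidth condition, and assume $\sum_j s_j2^j\le np/128$. The minimax squared error is then of order
$$\Big(\frac{\log(np)}{np}+D^2\Big)^{\frac{2\beta}{2\beta+1}},\qquad D=\sum_{r\ge1}\tau_{(r)}\sqrt{\log(r+1)},$$
where $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$ are the numbers $s_j2^{j/2}/(np)$ in decreasing order. Thus a patch contributes through the square root of its length, and patches of different lengths reinforce one another by an unbounded factor. A randomized polynomial-time estimator, which knows the parameter space but not $(s_j)$, attains the rate for all such sequences at once. The same rate holds for the inverse when the eigenvalues are bounded below by a small constant.

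**Keywords:** Adaptive estimation, adversarial contamination, coupling, minimax lower bound, patchy outliers, spectral norm, Toeplitz covariance matrix.

**AMS Subject Classification:** Primary 62H12; secondary 62G35, 62M15.

## 1 Introduction

The stationary signals measured in radar, communications and geophysics are rarely free of gross errors. An impulse may spoil one observation, interference may spoil a thousand consecutive ones, and a failed sensor may spoil a whole record. The distinction between isolated and patchy outliers has long been central to robust time series analysis; see Kleiner, Martin and Thomson (1979) and Martin and Yohai (1986). This paper asks how accurately the covariance matrix can be estimated when outliers of all lengths may be present together.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(0,\Sigma)$ records of length $p$, with $\Sigma=(\sigma_{|s-t|})$ Toeplitz. Put $N=np\ge3$; the case $n=1$ is allowed. For an even function $g$ on the circle, let $T(g)$ be the $p\times p$ Toeplitz matrix of its Fourier coefficients, so that $\|T(g)\|\le\|g\|_\infty$. Throughout, $\mathcal H_\beta$ denotes either of the following spaces of positive semidefinite Toeplitz matrices, where $\beta>0$.

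- $\mathcal G_\beta(M)$ consists of those with $|\sigma_m|\le M(m+1)^{-\beta-1}$.
- $\mathcal F_\beta(M_0,M)$ consists of those of the form $T(2\pi f)$ with $\|f\|_\infty\le M_0$ and $\|f^{(\gamma)}(\cdot+h)-f^{(\gamma)}\|_\infty\le M|h|^{\beta-\gamma}$, where $\gamma$ is the largest integer strictly below $\beta$.

Write $a=2\beta/(2\beta+1)$. Cai, Ren and Zhou (2013) proved that with clean data the minimax squared spectral norm error over these spaces is of order $(\log N/N)^a$, provided that
$$(N/\log N)^{1/(2\beta+1)}\le p/2. \tag{1}$$
We assume (1) throughout.

A *patch* is a set of consecutive entries of one record. A *profile* is a vector $s=(s_0,\dots,s_J)$ of nonnegative integers, where $J=\lfloor\log_2p\rfloor$. An *$s$-corruption* of the data is obtained by choosing, for each $j$, at most $s_j$ patches of length at most $2^j$ and replacing their entries arbitrarily. The adversary who makes these choices knows $\Sigma$, sees the data, and may randomize. Only the corrupted array is observed. The minimax risk is
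$$\mathcal R(s)=\inf_{\hat\Sigma}\ \sup_{\Sigma\in\mathcal H_\beta}\ \sup_{\text{adversaries}}\mathbb E\|\hat\Sigma-\Sigma\|^2 .$$
Define
$$\varepsilon=\frac1N\sum_js_j2^j,\qquad \tau_j=\frac{s_j2^{j/2}}N,\qquad D=\sum_{r\ge1}\tau_{(r)}\sqrt{\log(r+1)},$$
where $(\tau_{(r)})$ is the decreasing rearrangement of $(\tau_j)$, extended by zeros.

**Theorem 1.** *Under (1), for every profile with $\varepsilon\le1/128$,*
$$\mathcal R(s)\asymp\Big(\frac{\log N}N+D^2\Big)^{\frac{2\beta}{2\beta+1}},$$
*with constants depending only on $\beta,M_0,M$. The upper bound is attained by a randomized polynomial-time estimator that does not depend on $s$.*

Three special cases show what the formula contains.

**Corollary 1.** *Assume (1).*

*(i) If only one $s_j$ is nonzero, $L=2^j$ and $\varepsilon\le1/128$, then $\mathcal R(s)\asymp(\log N/N+\varepsilon^2/L)^a$.*

*(ii) If the adversary may replace $m\le n/256$ whole records, the minimax risk is of order $\big(\log N/N+(m/n)^2/p\big)^a$.*

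*(iii) Let $n=1$ and $\tau=N^{-\kappa}$, with $\kappa\in(0,1/2)$ fixed. As $N\to\infty$, the largest value of $\mathcal R(s)$ over profiles with $\sum_j\tau_j\le\tau$ and $\varepsilon\le1/128$ is of order $(\tau^2\log\log N)^a$.*

By (i), the proportion of outliers does not determine the difficulty of the problem. A small constant proportion rules out consistency if the outliers can be scattered freely, but allows it if they are confined to patches of growing length. By (ii), a large dimension reduces the damage done by bad records. Part (iii) describes an interaction between scales. The same value of $\sum_j\tau_j$ spent on a single length gives risk of order $\tau^{2a}$, so the adversary gains an unbounded factor by mixing lengths.

The upper bound uses a periodogram that is clipped at every time scale and then calibrated by simulation. The main step is to show that the bias caused by clipping is a contraction in the spectral norm, uniformly in the number of scales. For the lower bound we construct a coupling of two Gaussian laws that changes only a few blocks at each scale, selecting those on which a suitable partial sum is exceptionally large.

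Estimation of Toeplitz covariance matrices from clean data has also been studied by Xiao and Wu (2012), Eldar, Li, Musco and Musco (2020), and Klockmann and Krivobokova (2024). Robust procedures for time series include filtering (Kleiner, Martin and Thomson, 1979), robust averaging over segments (Chave, Thomson and Ander, 1987), and robust estimation of individual autocovariances (Ma and Genton, 2000; Lévy-Leduc et al., 2011). Martin and Yohai (1986) compared isolated and patchy outliers through influence functionals. Minimax theory for covariance matrices with contaminated sample vectors was developed by Chen, Gao and Ren (2018); see also Ozminkowski, Jiang and Neykov (2026). Liu, Park, Rekatsinas and Tzamos (2021) used couplings to obtain lower bounds for mean estimation with corrupted coordinates. None of these works determines how the minimax risk depends on the lengths of the patches.

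Section 2 constructs the estimator and explains why it is not enough to robustify each lag separately. Section 3 gives the lower bound, Section 4 treats the inverse, and Section 5 discusses scope and limitations. Proofs are in Sections 6 and 7. The letters $C$ and $c$ denote positive constants depending at most on $\beta,M_0,M$, and $|\cdot|$ is the Euclidean norm.

## 2 Methodology and Minimax Upper Bound under the Spectral Norm

There is a constant $K=K(\beta,M_0,M)$ with the following property. Each $\Sigma\in\mathcal H_\beta$ equals $T(g)$ for an even $g$ with $\|g\|_\infty\le K$, and for each $k\ge1$ some even trigonometric polynomial $g_k$ of degree at most $k$ satisfies $\|g-g_k\|_\infty\le Kk^{-\beta}$. For $\mathcal F_\beta$ this is Jackson's theorem (Zygmund, 2002). For $\mathcal G_\beta$, take $g(x)=\sum_{|m|<p}\sigma_{|m|}e^{imx}$ and its partial sums. Dividing the data by $\sqrt{2K}$, we assume in the upper bounds that
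$$\|g\|_\infty\le\tfrac12,\qquad\|g-g_k\|_\infty\le\tfrac12k^{-\beta}. \tag{2}$$

The estimator first adds independent $N(0,3)$ noise to every observed entry. The result is an $s$-corruption of a sample with covariance $\Sigma+3I$. This matrix belongs to the convex set $\mathcal C$ of symmetric $p\times p$ Toeplitz matrices with eigenvalues in $[1,5]$.

### 2.1 A multiscale clipped periodogram

The procedure has two tuning parameters. The first is a number $\delta\ge\sqrt{\log N/N}$. The second is a weight vector $\rho=(\rho_0,\dots,\rho_J)$ that is *admissible*, meaning
$$\rho_j\ge1\ \text{ for all }j,\qquad\sum_j4^{-\rho_j^2}\le2 .$$

Put $B=2^{12}$. A large absolute constant $R$ and a small absolute constant $c_0$ are fixed in Section 7.1. Let

- $\ell=B^w$ be the largest power of $B$ not exceeding $\delta^{-2/(2\beta+1)}$;
- $L=B^W$ be the largest power of $B$ not exceeding $\min(p,c_0\delta^{-2})$.

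By (1), there is $\delta_0=\delta_0(\beta)>0$ such that $B\le\ell\le L$ whenever $\delta\le\delta_0$. For $\delta>\delta_0$ the estimator is defined to be zero, so suppose $\delta\le\delta_0$.

Cut each record into $\lfloor p/L\rfloor$ blocks of length $L$ and discard the remainder. This retains $N'\ge N/2$ entries. Subdivide each block repeatedly into $B$ equal children. Blocks of length $B^i$ have *height* $i$, and blocks of height $w$ are called *windows*. The threshold at height $i$ is
$$R_i=R\min\{\rho_j:B^i\le2^j<B^{i+1}\},$$
except that $R_w=R_W=R$.

Fix an odd $C^2$ function $\psi$ with $\psi(y)=y$ on $[-1,1]$, $|\psi|\le2$, $0\le\psi'\le1$ and $|\psi''|\le2$. Write $\psi_b(y)=b\psi(y/b)$.

Let $u\in[-1,1]^\ell$. If $I$ consists of the $t$th entry $x_t$ of a window, put $\tilde S_I=u_tx_t$. For blocks of height $i\le w$ define recursively
$$S_I=\psi_{R_i}(\tilde S_I),\qquad \tilde S_I=B^{-1/2}\sum_{I'\text{ child of }I}S_{I'}\quad(i\ge1).$$
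For a window $I$ and $\theta\in\mathbb R$, put $Q_I=(S_I^2-\theta)/(4R)$. At heights $w<i\le W$ continue with
$$Q_I=\psi_{R_i}(\tilde Q_I),\qquad\tilde Q_I=B^{-1/2}\sum_{I'\text{ child of }I}Q_{I'} .$$
Finally, with $\operatorname{ave}_i$ denoting the average over blocks of height $i$, let
$$\Psi(\theta)=4R\sqrt{\ell/L}\ \operatorname{ave}_WQ_I .$$
The function $\Psi$ is continuous and nonincreasing, and $\Psi(0)\ge0\ge\Psi(4R^2)$. Let $\hat\theta_u$ be its smallest zero in $[0,4R^2]$.

For a frequency $x$, let $\hat\theta(x)$ be the sum of the two values of $\hat\theta_u$ for $u_t=\cos tx$ and $u_t=\sin tx$. Without clipping, $\hat\theta(x)$ would be Bartlett's averaged periodogram. Repeated robust aggregation along a tree also appears in the remedian of Rousseeuw and Bassett (1990).

### 2.2 Calibration

Since some thresholds are constant, the bias of $\hat\theta(x)$ need not tend to zero. We remove it by iterated simulation. This device is due to Kuk (1995), and it is closely related to the robust indirect inference of Genton and Ronchetti (2003).

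Put $k=\ell/32$, and let $\mathcal X$ be the grid of multiples of $2\pi/\ell$ on the circle. By Bernstein's inequality, every trigonometric polynomial $h$ of degree at most $k$ satisfies
$$\|h\|_\infty\le2\max_{\mathcal X}|h|. \tag{3}$$
Let $\mathcal K$ be the set of real even such polynomials with $\max_{\mathcal X}|h|\le1$. Then $g_k\in\mathcal K$, and $T(h)+3I\in\mathcal C$ for all $h\in\mathcal K$.

Start from $h_0=0$. Given $h_v$, simulate $n$ fresh records from $N(0,T(h_v)+3I)$ and compute their clipped periodogram $\hat\theta^{(v)}$. Then solve the linear program
$$h_{v+1}\in\arg\min_{h\in\mathcal K}\ \max_{x\in\mathcal X}\big|h(x)-h_v(x)-\hat\theta(x)+\hat\theta^{(v)}(x)\big| .$$
Let $\hat g_{\rho,\delta}$ be the polynomial reached after $\lceil\log_2N\rceil$ steps.

**Theorem 2.** *Assume (1), (2) and $\varepsilon\le1/128$. Let $\rho$ be admissible and $\delta\ge\max\{\sqrt{\log N/N},\sum_j\rho_j\tau_j\}$. There is $C_0=C_0(\beta)\ge1$ such that, against every adversary,*
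$$\mathbb P\big(\|\hat g_{\rho,\delta}-g\|_\infty>C_0\delta^a\big)\le CN^{-8}.$$

### 2.3 Adaptation to the profile

Given a ranking of the indices $0,\dots,J$, assign to the index of rank $r$ the weight whose square is the smallest member of $\{1,2,4,\dots\}$ that is at least $\log_2(r+1)$. Let $\mathcal W$ be the set of weight vectors obtained in this way. Each satisfies $\sum_j4^{-\rho_j^2}\le1$. Hence the coordinatewise minimum $\rho\wedge\rho'$ of any two of them is admissible.

Let $\mathcal D$ be the set of numbers $2^i\sqrt{\log N/N}$, $i\ge0$, that are at most 1. Call $(\rho,\delta)\in\mathcal W\times\mathcal D$ *stable* if
$$\|\hat g_{\rho,\delta}-\hat g_{\rho\wedge\rho',\delta'}\|_\infty\le3C_0(\delta')^a\quad\text{for all }\rho'\in\mathcal W\text{ and all }\delta'\in\mathcal D\text{ with }\delta'\ge\delta .$$
Choose a stable pair $(\hat\rho,\hat\delta)$ with $\hat\delta$ minimal, and set $\hat\Sigma=T(\hat g_{\hat\rho,\hat\delta})$. If no pair is stable, set $\hat\Sigma=0$.

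This is a variant of the reversed Lepski rule that Liu and Gao (2019) used for an unknown contamination proportion. The comparison through $\rho\wedge\rho'$ is needed because profiles are not linearly ordered.

**Theorem 3.** *The estimator $\hat\Sigma$ can be computed with a number of arithmetic operations, Gaussian draws and linear programs that is polynomial in $N$. Under (1), for every $\Sigma\in\mathcal H_\beta$, every profile with $\varepsilon\le1/128$ and every adversary,*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le C(\log N/N+D^2)^a .$$

### 2.4 Lag-by-lag methods

A simpler plan is to estimate each $\sigma_m$ robustly from the pairs of observations at lag $m$, and then to taper. The next result shows that bivariate distributions do not carry enough information for this plan, even when only whole records are contaminated.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $p\ge\lceil\varepsilon^{-1/(\beta+1)}\rceil$. There are $\Sigma_0,\Sigma_1\in\mathcal H_\beta$, a number $\varepsilon'\le\varepsilon$, and laws $P_0,P_1$ on $\mathbb R^p$ such that the two mixtures $(1-\varepsilon')N(0,\Sigma_i)+\varepsilon'P_i$ have identical bivariate marginals, while*
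$$\|\Sigma_0-\Sigma_1\|^2\ge c\,\varepsilon^{2\beta/(\beta+1)} .$$

Every functional of the bivariate marginals therefore has worst-case squared bias at least of order $\varepsilon^{2\beta/(\beta+1)}$, however large $p$ is. The contamination term in Corollary 1(ii) is only $(\varepsilon^2/p)^a$.

## 3 Minimax Lower Bound under the Spectral Norm

The lower bound requires an adversary who turns a sample from one Gaussian law into a sample from another. The basic construction concerns a shift of white noise. We identify $n\times p$ arrays with vectors in $\mathbb R^N$.

**Proposition 1.** *There is an absolute constant $c_1>0$ with the following property. Let $s$ be a nonzero profile with $\sum_{j:s_j>0}1/s_j\le7$, and let $|\mu|\le c_1D\sqrt N$. Then $Z\sim N(0,I_N)$ and $Z'\sim N(\mu,I_N)$ can be coupled so that $Z'$ is an $s$-corruption of $Z$ with probability at least $9/10$.*

The idea behind the proof is as follows. Reversing the signs in a typical block of length $2^j$ changes its sum by about $2^{j/2}$, which accounts for $\tau_j$. If $q$ lengths are available, each needs to carry only a fraction $1/q$ of the shift. The adversary can then restrict attention to blocks whose sums are about $\sqrt{\log q}$ standard deviations from zero. The difficulty is to do this while keeping the output Gaussian. It is resolved by an exact decomposition of the score $\langle\mu,z\rangle$, given in Lemma 3.

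Conditionally on a latent Gaussian component, a change of covariance is a shift of white noise. This leads to the lower bound.

**Theorem 5.** *Under (1), every profile with $\varepsilon\le1/128$ satisfies*
$$\mathcal R(s)\ge c(\log N/N+D^2)^a .$$

Theorems 3 and 5 together give Theorem 1.

## 4 Estimation of the Inverse Toeplitz Covariance Matrix

Put $\sigma=M/2$ for $\mathcal G_\beta(M)$ and $\sigma=\pi M_0$ for $\mathcal F_\beta(M_0,M)$. For $0<\lambda\le\sigma$, let $\mathcal H_\beta^\lambda$ consist of the matrices in $\mathcal H_\beta$ with $\lambda_{\min}(\Sigma)\ge\lambda$.

**Theorem 6.** *Under (1), for every profile with $\varepsilon\le1/128$,*
$$\inf_{\hat\Omega}\ \sup_{\Sigma\in\mathcal H_\beta^\lambda}\ \sup_{\text{adversaries}}\mathbb E\|\hat\Omega-\Sigma^{-1}\|^2\asymp(\log N/N+D^2)^a,$$
*with constants that also depend on $\lambda$. The rate is attained by the inverse of $\tilde\Sigma=\hat\Sigma+(\lambda-\lambda_{\min}(\hat\Sigma))_+I$.*

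## 5 Discussions

The upper bound is proved for the symbol in the supremum norm, and $\|T(g)\|\le\|g\|_\infty$. Theorem 1 therefore also gives the minimax rate for estimating the spectral density in squared supremum norm over $\mathcal F_\beta(M_0,M)$. If a positive semidefinite estimate is wanted, one can add $(-\lambda_{\min}(\hat\Sigma))_+I$ to $\hat\Sigma$. This preserves the Toeplitz form and at most doubles the error.

For a set of corrupted entries, minimize $\sum_I\sqrt{|I|}$ over all coverings by patches $I$. The result is the discrete Hausdorff content of dimension $1/2$. Since $D$ lies between constant multiples of $\sum_j\tau_j$ and $\sqrt{\log(J+2)}\sum_j\tau_j$, this content, divided by $N$, governs the risk up to an iterated logarithm. Corollary 1(iii) shows that the iterated logarithm cannot be removed.

The results assume Gaussian data with known mean and a known parameter space. Gaussianity is used in the calibration as well as in the lower bound. The numerical constants, including $1/128$, were chosen for ease of proof, and no claim is made about practical performance at moderate sample sizes. The regime in which (1) fails is not treated.

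## 6 Proofs of Main Theorems

### 6.1 Proof of Theorem 2

The following lemma, proved in Section 7.1, contains the analysis of the clipped periodogram. We write $A_\ell$ for the leading $\ell\times\ell$ submatrix of $A$.

**Lemma 1.** *The constants $R$ and $c_0$ can be chosen so that the following holds. For admissible $\rho$, $\sqrt{\log N/N}\le\delta\le\delta_0$ and $u\in[-1,1]^\ell$, there is a function $\theta_u:\mathcal C\to\mathbb R$ with two properties.*

*(a) For all $\Gamma,\Gamma'\in\mathcal C$,*
$$\big|\theta_u(\Gamma')-\theta_u(\Gamma)-\ell^{-1}u^T(\Gamma'-\Gamma)_\ell u\big|\le\|\Gamma'-\Gamma\|/32 .$$

*(b) Suppose that $\varepsilon\le1/128$ and $\sum_j\rho_j\tau_j\le\delta$. With probability at least $1-4N^{-10}$, every $s$-corruption of a sample of $n$ records from $N(0,\Gamma)$, $\Gamma\in\mathcal C$, gives $|\hat\theta_u-\theta_u(\Gamma)|\le C\sqrt\ell\,\delta$.*

The theorem is trivial for $\delta>\delta_0$, so let $\delta\le\delta_0$. Write $\theta(x;h)$ for the sum of $\theta_u(T(h)+3I)$ over the cosine and sine vectors $u$ at frequency $x$. The corresponding sum of the quantities $\ell^{-1}u^TT(h)_\ell u$ is the Fejér mean
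$$F_\ell h(x)=\sum_{|m|<\ell}(1-|m|/\ell)\,\hat h(m)e^{imx},$$
where $\hat h(m)$ are the Fourier coefficients of $h$.

If $h$ has degree at most $k$, then $h-F_\ell h=(k/\ell)(h-F_kh)$. Fejér means are contractions, so $\|h-F_\ell h\|_\infty\le\|h\|_\infty/16$. Lemma 1(a) now gives, for $h,h'\in\mathcal K$,
$$|\theta(x;h')-\theta(x;h)-(h'-h)(x)|\le\|h'-h\|_\infty/8. \tag{4}$$
Together with (2), it also gives $|\theta(x;g)-\theta(x;g_k)|\le k^{-\beta}$.

Apply Lemma 1(b) to the observed array and, conditionally on the past, to each simulated array. There are at most $CN^2$ applications, so all succeed with probability at least $1-CN^{-8}$. Both $\sqrt\ell\,\delta$ and $k^{-\beta}$ are at most $C\delta^a$. On this event, (4) yields
$$\max_{\mathcal X}\big|h_v+\hat\theta-\hat\theta^{(v)}-g_k\big|\le\|h_v-g_k\|_\infty/8+C\delta^a .$$
Since $g_k\in\mathcal K$, the distance on $\mathcal X$ from $h_{v+1}$ to $g_k$ is at most twice the left side. By (3),
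$$\|h_{v+1}-g_k\|_\infty\le\tfrac12\|h_v-g_k\|_\infty+C\delta^a .$$
After $\lceil\log_2N\rceil$ steps the error is at most $1/N+C\delta^a\le C'\delta^a$. An application of (2) finishes the proof. ∎

### 6.2 Proof of Theorem 3

A vector in $\mathcal W$ is determined by the nested sets $\{j:\rho_j^2\le2^i\}$, whose sizes are $\min(J+1,2^{2^i}-1)$. The sizes of the proper subsets in this chain at least double at each step, so they sum to at most $2(J+1)$. Choosing each set inside the next gives
$$|\mathcal W|\le2^{3(J+1)}\le8p^3 .$$
Thus at most $64N^7$ estimators $\hat g_{\rho\wedge\rho',\delta}$ are computed. Zeros of $\Psi$ and supremum norms are needed only to accuracy $1/N$, which bisection and evaluation on a grid provide. This proves the computational claim.

Let $\rho^*\in\mathcal W$ correspond to ranking the $\tau_j$ in decreasing order. Then $\sum_j\rho_j^*\tau_j\le2D$. By the rearrangement inequality,
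$$D\le\sum_j\tau_j\sqrt{\log(j+2)}\le\varepsilon. \tag{5}$$
Hence there is a smallest $\delta^*\in\mathcal D$ with $\delta^*\ge2D$, and it satisfies $\delta^*\le\sqrt{\log N/N}+4D$.

By Theorem 2, with probability at least $1-C/N$,
$$\|\hat g_{\rho^*\wedge\rho',\delta'}-g\|_\infty\le C_0(\delta')^a\quad\text{for all }\rho'\in\mathcal W\text{ and all }\delta'\in\mathcal D\text{ with }\delta'\ge\delta^* .$$
On this event $(\rho^*,\delta^*)$ is stable, so $\hat\delta\le\delta^*$. The stability of $(\hat\rho,\hat\delta)$ then gives
$$\|\hat g_{\hat\rho,\hat\delta}-g\|_\infty\le\|\hat g_{\hat\rho,\hat\delta}-\hat g_{\hat\rho\wedge\rho^*,\delta^*}\|_\infty+\|\hat g_{\hat\rho\wedge\rho^*,\delta^*}-g\|_\infty\le4C_0(\delta^*)^a .$$
Off this event the error is at most 3. Since $1/N\le(\delta^*)^{2a}$, the risk bound follows. ∎

### 6.3 Proof of Proposition 1

In this proof and in Section 7.3, the blocks of *level* $j$ are obtained by cutting each record into consecutive patches of length $2^j$, the last of which may be shorter. These partitions are nested. The number $K_j$ of blocks of level $j$ lies between $N2^{-j}$ and $2N2^{-j}$. All constants here are absolute. The next lemma is proved in Section 7.3.

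**Lemma 2.** *Let $q\ge1$, and let $0\le j_1<\dots<j_q\le J$ satisfy $j_{i+1}-j_i\ge q$. For every $\mu\in\mathbb R^N$ there are odd functions $G_I(z)$ of the subvectors $z_I$, indexed by the blocks of these levels, such that $\sum_IG_I(z)=\langle\mu,z\rangle$. For $Z\sim N(0,I_N)$ and each of these levels $j$,*
$$\sum_{I\text{ of level }j}\mathbb E|G_I(Z)|\le\frac{C\sqrt{K_j}\,|\mu|}{q\sqrt{\log(q+1)}},\qquad\sum_{I\text{ of level }j}\mathbb EG_I(Z)^2\le|\mu|^2 .$$

We first adapt this decomposition to the profile.

**Lemma 3.** *If $s\ne0$ and $|\mu|\le c_1D\sqrt N$, there are odd functions $G_I$ of $z_I$ with $\sum_IG_I(z)=\langle\mu,z\rangle$. They vanish at levels with $s_j=0$, and at every other level*
$$\sum_{I\text{ of level }j}\mathbb E|G_I(Z)|\le Cc_1s_j,\qquad\sum_{I\text{ of level }j}\mathbb EG_I(Z)^2\le Cc_1^2s_j^2K_j^{-1/2}. \tag{6}$$

*Proof.* Rank the levels by decreasing $\tau_j$, and put $t_i=\tau_{(4^i)}$. We form disjoint families of levels.

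For $i=0$, put $q_0=1$ and take the single family consisting of the level of rank 1.

For each $i\ge1$ with $t_i>0$, put $q_i=2^{i-1}$. There are $3q_i^2$ levels with ranks in $(4^{i-1},4^i]$. List the $q_i^2$ smallest of these levels in increasing order, and split the list by position modulo $q_i$. This produces $q_i$ families, each satisfying the hypothesis of Lemma 2 with $q=q_i$.

Every level $j$ in a family of stage $i$ has $\tau_j\ge t_i$ and $K_j\ge2^{J-j}\ge2^{q_i-1}$. Put
$$D'=\sum_it_iq_i^2\sqrt{\log(q_i+1)} .$$
Bounding $\tau_{(r)}$ by $t_i$ for $4^i\le r<4^{i+1}$ shows that $D\le CD'$.

Give each family of stage $i$ the weight $t_iq_i\sqrt{\log(q_i+1)}/D'$. These weights sum to one. Take the corresponding average of the decompositions supplied by Lemma 2. Since $q_i^2\log(q_i+1)\le CK_j^{1/2}$, the two sums in (6) are at most
$$C\sqrt{K_j}\,|\mu|\tau_j/D\qquad\text{and}\qquad CK_j^{1/2}|\mu|^2\tau_j^2/D^2 .$$
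Now use $\sqrt{K_jN}\,\tau_j\le\sqrt2\,s_j$. ∎

We build the coupling in $m$ small steps, with $m$ large. Let $G_I^\pm$ be the positive and negative parts of $G_I$, let $z^I$ be $z$ with its signs reversed on $I$, and put $E=\{z:\sum_IG_I^-(z)\le m\}$.

Consider the following random move. From $z\in E$, go to $z^I$ with probability $G_I^-(z)/m$ for each block $I$, and otherwise stay at $z$. From $z\notin E$, stay at $z$. Since $G_I^-(z^I)=G_I^+(z)$, the move transforms $N(0,I_N)$ into the law with relative density
$$1+\frac1m\sum_I\big\{G_I^+(z)1_E(z^I)-G_I^-(z)1_E(z)\big\}.$$
By dominated convergence, this density equals $1+\langle\mu,z\rangle/m+o(1/m)$ in $L^1(N(0,I_N))$ as $m\to\infty$. The relative density of $N(\mu/m,I_N)$ has the same expansion. We may therefore follow the move by a correction, given by a maximal coupling, that acts with probability $o(1/m)$ and makes the law exactly $N(\mu/m,I_N)$.

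Start from $Z_0\sim N(0,I_N)$. Obtain $Z_{v+1}$ by applying the move and the correction to $Z_v-v\mu/m$ and adding back $v\mu/m$. Then $Z_v\sim N(v\mu/m,I_N)$ for $0\le v\le m$. For large $m$, the probability that any correction acts is at most $1/20$.

Let $N_j$ be the number of sign reversals at level $j$. Let $A_j$ be the sum, over the steps, of the conditional probabilities of such a reversal. Then $N_j-A_j$ is a sum of martingale differences, and by (6),
$$\mathbb E(N_j-A_j)^2\le\mathbb EA_j\le Cc_1s_j .$$
Moreover,
$$A_j\le A_j':=\frac1m\sum_{v<m}\ \sum_{I\text{ of level }j}G_I^-(Z_v-v\mu/m).$$
For fixed $v$, the inner sum has independent terms. By (6) and the triangle inequality in $L^2$,
$$\mathbb EA_j'\le Cc_1s_j,\qquad\operatorname{Var}A_j'\le Cc_1^2s_j^2K_j^{-1/2} .$$
For small $c_1$ we have $\mathbb EA_j'\le s_j/4$. Chebyshev's inequality then gives, when $s_j>0$,
$$\mathbb P(N_j>s_j)\le\mathbb P(N_j-A_j>s_j/2)+\mathbb P(A_j'>s_j/2)\le Cc_1/s_j+Cc_1^2K_j^{-1/2}.$$
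The sum of these bounds over $j$ is at most $1/20$ if $c_1$ is small enough.

If no correction acts and $N_j\le s_j$ for all $j$, then $Z_m$ is an $s$-corruption of $Z_0$. ∎

### 6.4 Proof of Theorem 5

We work on the original scale, with $\sigma$ as in Section 4. For $1\le k\le p$ and a small constant $\alpha\in(0,\sigma]$, let $H_k(y)$ be the Toeplitz matrix whose entry at lag $m$ is
$$\alpha k^{-\beta-1}(1-|m|/k)_+\cos my .$$
Its symbol is a multiple of an average of two translated Fejér kernels. It is nonnegative, has degree less than $k$, and is bounded by $\alpha k^{-\beta}$. For small $\alpha$, therefore, $\sigma I+H_k(y)\in\mathcal H_\beta$. This is immediate for $\mathcal G_\beta$ and follows from Bernstein's inequality for $\mathcal F_\beta$. All these matrices have eigenvalues in $[\sigma,2\sigma]$.

Put $V(x)=\sum_{|m|<k}(1-|m|/k)^2\cos mx$. Direct summation gives $V(0)=(2k^2+1)/(3k)$. At the multiples of $2\pi/k$ that are nonzero modulo $2\pi$, it gives
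$$V(x)=\frac1{k\sin^2(x/2)}\in[0,k/4].$$
Summing squared entries, and testing on the unit vector that is constant on $k$ consecutive coordinates, we obtain
$$\|H_k(y)\|_F^2\le p\alpha^2k^{-2\beta-1},\qquad\|H_k(0)\|\ge\alpha k^{-\beta-1}V(0)\ge\tfrac23\alpha k^{-\beta}. \tag{7}$$

**The sampling term.** The bound $\mathcal R(s)\ge c(\log N/N)^a$ is due to Cai, Ren and Zhou (2013). We include a short proof for use in Theorem 6.

Take $k=\lceil(N/\log N)^{1/(2\beta+1)}\rceil\le p$. Let $y\ne y'$ be multiples of $2\pi/k$ in $(0,\pi)$. Testing on the vector with entries $k^{-1/2}e^{ity}$, $1\le t\le k$, gives
$$\|H_k(y)-H_k(y')\|\ge\tfrac12\alpha k^{-\beta-1}\{V(0)+V(2y)-V(y-y')-V(y+y')\}\ge\alpha k^{-\beta}/12 .$$
The Kullback–Leibler divergence of the sample law under $\sigma I+H_k(y)$ from that under $\sigma I$ is at most
$$n\|H_k(y)\|_F^2/(4\sigma^2)\le\alpha^2\log N/(4\sigma^2).$$
For large $N$ and small $\alpha$, Fano's lemma gives the claim. For bounded $N$, apply Le Cam's two-point bound to $\sigma I$ and $\sigma I+H_k(0)$.

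**Reduction of the profile.** It remains to prove $\mathcal R(s)\ge cD^{2a}$ when $D\ge C_*\sqrt{\log N/N}$, for a large absolute constant $C_*$.

Split $s=s'+s''$, where $s''$ consists of the entries with $s_j<(N/2^j)^{1/4}$. These entries have $\tau_j\le N^{-1/2}2^{-(J-j)/4}$, so $D(s'')\le CN^{-1/2}$. From $\tau_{(2r)}\le\tau_{(2r-1)}\le\tau'_{(r)}+\tau''_{(r)}$ we get $D(s)\le3D(s')+3D(s'')$. Hence, for large $C_*$,
$$D(s')\ge D(s)/6\ge\sqrt{\log N/N},\qquad\sum_{j:s_j'>0}1/s_j'\le\sum_{i\ge0}2^{-i/4}\le7 .$$
Since $\mathcal R(s)\ge\mathcal R(s')$, we may replace $s$ by $s'$.

**The contamination term.** Take $k=\lceil D^{-2/(2\beta+1)}\rceil$, which is at most $p$ by (1). Put
$$\Sigma_0=\sigma I,\qquad\Sigma_1=\sigma I+H_k(0),\qquad A_i=\Sigma_i-\tfrac\sigma2I .$$
Let $\xi\sim N(0,I_N)$, let matrices act on each record separately, and set
$$\mu=\sqrt{2/\sigma}\,(A_1^{1/2}-A_0^{1/2})\xi .$$
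Since $A_0$ is scalar and $H_k(0)$ is positive semidefinite, (7) gives
$$\mathbb E|\mu|^2\le n\|H_k(0)\|_F^2/\sigma^2\le\alpha^2ND^2/\sigma^2 .$$
For small $\alpha$, we have $|\mu|\le c_1D\sqrt N$ with probability at least $7/8$.

On this event, conditionally on $\xi$, couple $Z\sim N(0,I_N)$ and $Z'\sim N(\mu,I_N)$ by Proposition 1. Off the event, use the independent coupling. To make the choice measurable in $\mu$, apply the proposition at a nearby point of a countable dense subset of the ball and follow it by a maximal coupling. The conditional success probability remains at least $7/8$.

The arrays
$$X=A_0^{1/2}\xi+\sqrt{\sigma/2}\,Z,\qquad X'=A_0^{1/2}\xi+\sqrt{\sigma/2}\,Z'$$
are samples with covariances $\Sigma_0$ and $\Sigma_1$. With probability at least $3/4$, $X'$ is an $s$-corruption of $X$.

Under $\Sigma_0$, let the adversary draw $X'$ from its conditional law given $X$ and output it whenever this is permitted. Under $\Sigma_1$, let the adversary do nothing. The two observed laws are within total variation distance $1/4$. Le Cam's bound and (7) give $\mathcal R(s)\ge ck^{-2\beta}$. This is at least $c'D^{2a}$, because $D\le1$ by (5). ∎

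### 6.5 Proof of Theorem 4

Take $k=\lceil\varepsilon^{-1/(\beta+1)}\rceil\ge2$ and $\eta=\alpha k^{-\beta-1}/\sigma$. Put
$$\Sigma_0=\sigma I,\qquad\Sigma_1=\sigma(1-\eta)I+H_k(0).$$
For small $\alpha$, both matrices lie in $\mathcal H_\beta$ and $\eta\le\varepsilon/4$. By (7),
$$\|\Sigma_1-\Sigma_0\|\ge\sigma\eta(V(0)-1)\ge\alpha k^{-\beta}/4\ge c\,\varepsilon^{\beta/(\beta+1)} .$$

To construct the mixtures, rescale so that $\sigma=1$. Let $r_m=(1-|m|/k)_+$, let $\varphi$ be the standard normal density, and let $h_d$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of two entries at lag $m\ne0$ under $\Sigma_1$, minus that under $\Sigma_0$, is
$$\sum_{d\ge1}\eta^dr_m^d\,(h_d\varphi)\otimes(h_d\varphi).$$

The sequence $(r_m^d)_m$ is positive definite, so $r_m^d=\mathbb E\cos m\Omega_d$ for some random frequency $\Omega_d$. Let $\zeta_t=\cos(t\Omega_d+\Theta)$, with $\Theta$ an independent uniform phase. Then $\mathbb E\zeta_t=0$ and $\mathbb E\zeta_t\zeta_{t+m}=r_m^d/2$.

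Put $b_d=\int|h_d|\varphi\le1$ and $\nu_d=|h_d|\varphi/b_d$. Define $P_d^-=\nu_d^{\otimes p}$, and let $P_d^+$ have density
$$\mathbb E\prod_{t=1}^p\nu_d(x_t)\{1+\zeta_t\operatorname{sign}h_d(x_t)\}.$$
This is a probability density because $\int h_d\varphi=0$. At lag $m$, the bivariate marginal of $P_d^+-P_d^-$ is $\frac12b_d^{-2}r_m^d(h_d\varphi)\otimes(h_d\varphi)$. Hence the measures
$$N(0,\Sigma_0)+\sum_{d\ge1}2b_d^2\eta^dP_d^+\qquad\text{and}\qquad N(0,\Sigma_1)+\sum_{d\ge1}2b_d^2\eta^dP_d^-$$
have the same bivariate marginals. The added mass is the same in both and is at most $4\eta\le\varepsilon$. Normalizing completes the proof. ∎

### 6.6 Proofs of Theorem 6 and Corollary 1

For $\Sigma\in\mathcal H_\beta^\lambda$, Weyl's inequality gives $\|\tilde\Sigma-\Sigma\|\le2\|\hat\Sigma-\Sigma\|$. Hence
$$\|\tilde\Sigma^{-1}-\Sigma^{-1}\|\le2\lambda^{-2}\|\hat\Sigma-\Sigma\|,$$
and Theorem 3 gives the upper bound. All hypotheses used in Section 6.4 have eigenvalues in $[\sigma,2\sigma]$. They lie in $\mathcal H_\beta^\lambda$, and any two satisfy $\|\Sigma^{-1}-\Sigma'^{-1}\|\ge\|\Sigma-\Sigma'\|/(4\sigma^2)$. The same testing arguments therefore give the lower bound in Theorem 6.

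Corollary 1(i) follows from $D=\varepsilon\sqrt{(\log2)/L}$.

For (ii), an adversary who replaces $m$ records is at least as strong as one with the single budget $s_J=m$, and at most as strong as one with $s_J=2m$. Apply (i).

For (iii), the upper bound follows from $D\le\tau\sqrt{\log(J+2)}$. For the lower bound, put $m=\lfloor\kappa\log_2N\rfloor$, and take $s_j=\lfloor N\tau2^{-j/2}/m\rfloor$ for $j<m$ and $s_j=0$ otherwise. Then $\sum_j\tau_j\le\tau$ and $\varepsilon\le\sqrt\tau\to0$. For large $N$ we have $\tau_j\ge\tau/(2m)$ for all $j<m$, so $D\asymp\tau\sqrt{\log m}$. ∎

## 7 Proofs of Auxiliary Lemmas

We use three known facts about $X\sim N(0,\Gamma)$ when the eigenvalues of $\Gamma$ lie in $[1,5]$.

**(G1) Gaussian concentration.** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(X)\le5$ and
$$\mathbb P(|F(X)-\mathbb EF(X)|>y)\le2e^{-y^2/10}.$$

**(G2) Price's formula** (Price, 1958). Let $\Delta$ be symmetric and put $\mathcal L=\frac12\sum_{s,t}\Delta_{st}\partial_s\partial_t$. If $F$ is $C^2$ with bounded first and second derivatives, then
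$$\frac d{dv}\mathbb E_{\Gamma+v\Delta}F=\mathbb E_{\Gamma+v\Delta}\mathcal LF$$
as long as $\Gamma+v\Delta$ is positive definite.

**(G3) Gaussian Hölder inequality.** For disjoint index sets $I$ and nonnegative measurable functions $F_I$,
$$\mathbb E\prod_IF_I(X_I)\le\prod_I\big(\mathbb EF_I(X_I)^5\big)^{1/5}.$$
This is Theorem 1 of Chen, Dafnis and Paouris (2015) with all exponents equal to 5. Their hypothesis is that the joint covariance matrix is at most 5 times its block diagonal part. It holds here because the former is at most $5I$ and the latter is at least $I$.

### 7.1 Proof of Lemma 1

Except in Step 3, all quantities are evaluated on clean data. By induction on the height, $\tilde S_I,S_I,\tilde Q_I,Q_I$ are 1-Lipschitz functions of the entries in $I$. At height $w$ this uses $|S_I|\le2R$. The functions $\tilde S_I$ and $S_I$ are odd, so they have mean zero.

Say that a block of height $i$ is *clipped* if the argument of $\psi_{R_i}$ exceeds $R_i$ in absolute value. If that argument has mean at most $3R_i/4$ in absolute value, then by (G1) the block is clipped with probability at most
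$$P_i=2e^{-R_i^2/160}.$$
This bound always applies for $i\le w$. For large $R$, admissibility gives
$$\sum_iP_i^{1/4}\le\eta:=20e^{-R^2/640}.$$
We take $R\ge24$ so large that $\eta$ is smaller than each of the absolute constants required below.

**Step 1: the population equation.** Let $m(\theta)=\mathbb E_\Gamma\Psi(\theta)$. This function is continuous and nonincreasing, and it has a zero $\theta_u\in[0,4R^2]$. By stationarity, for $i\ge w$ the mean $m_i=\mathbb EQ_I$ depends only on the height $i$ of $I$. The same holds for $\tilde m_i=\mathbb E\tilde Q_I$ when $i>w$.

At $\theta=\theta_u$ we have $m_W=0$. Suppose $i>w$ and $|m_i|\le3$. By (G1), $|\psi_{R_i}(\tilde m_i)-m_i|\le\sqrt5$. Thus $|\psi_{R_i}(\tilde m_i)|\le6<R_i$, which forces $|\tilde m_i|\le6$. In turn, $|m_{i-1}|=B^{-1/2}|\tilde m_i|\le3$. By downward induction, $|\tilde m_i|\le6$ for all $i>w$.

Put $r_0=2R^2\sqrt{\ell/L}$. Since $|\partial_\theta\tilde Q_I|\le\sqrt{L/\ell}/(4R)$, we have
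$$|\tilde m_i|\le6+R/2\le3R_i/4\qquad\text{whenever }|\theta-\theta_u|\le r_0 .$$
In this range the bound $P_i$ therefore applies at every height.

For a block $I$ of height at least $w$, let $\pi_I\in[0,1]$ be the product of the derivatives of the clipping functions at its strict ancestors. Then $-\Psi'(\theta)=\operatorname{ave}_w\pi_I$, and $\pi_I=1$ unless an ancestor is clipped. Hence
$$-m'(\theta)=\mathbb E\operatorname{ave}_w\pi_I\ge1-\eta\ge\tfrac12\qquad\text{for }|\theta-\theta_u|\le r_0. \tag{8}$$
In particular the zero is unique. We call it $\theta_u(\Gamma)$.

**Step 2: proof of (a).** Let $\Delta$ be a symmetric Toeplitz matrix with $\|\Delta\|=1$, and let $\mathcal L$ be as in (G2), acting within each record. The following estimate is proved in Section 7.2.

**Lemma 4.** *For every window $I$, $\{\mathbb E(\mathcal LS_I)^2\}^{1/2}\le C\eta$, where $C$ is absolute and does not depend on $R$.*

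We use the chain rule
$$\mathcal L\psi_b(F)=\psi_b'(F)\,\mathcal LF+\tfrac12\psi_b''(F)\,\nabla F^T\Delta\nabla F. \tag{9}$$
If $F$ is 1-Lipschitz, the last term is at most $b^{-1}1\{|F|>b\}$ in absolute value. Applying (9) at all heights above $w$ gives
$$\big|\mathcal L\Psi-\operatorname{ave}_w\pi_I\mathcal L(S_I^2)\big|\le\sum_{i>w}\frac{4R}{R_i}B^{-(i-w)/2}\operatorname{ave}_i1\{I\text{ is clipped}\}.$$
At $\theta=\theta_u$, the right side has mean at most $4\eta$.

For a window,
$$\mathcal L(S_I^2)=\nabla S_I^T\Delta_\ell\nabla S_I+2S_I\,\mathcal LS_I .$$
The $t$th coordinate of $\nabla S_I$ is $\ell^{-1/2}u_t$ times a number in $[0,1]$. That number is 1 unless a block of height at most $w$ containing $t$ is clipped. Therefore
$$\mathbb E|\nabla S_I-\ell^{-1/2}u|^2\le\eta .$$
Both $\nabla S_I$ and $\ell^{-1/2}u$ have norm at most 1, and $\mathbb ES_I^2\le5$. With Lemma 4, this gives
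$$\mathbb E\big|\mathcal L(S_I^2)-\ell^{-1}u^T\Delta_\ell u\big|\le C\sqrt\eta .$$
Consequently, at $\theta=\theta_u$,
$$\big|\mathbb E\mathcal L\Psi+m'(\theta_u)\,\ell^{-1}u^T\Delta_\ell u\big|\le C\sqrt\eta .$$

By (G2), (8) and the implicit function theorem, the derivative of $\theta_u$ along a segment in $\mathcal C$ with direction $\Delta$ is $-\mathbb E\mathcal L\Psi/m'(\theta_u)$. It differs from $\ell^{-1}u^T\Delta_\ell u$ by at most $2C\sqrt\eta$, where $C$ does not depend on $R$. Fix $R$ so that this is at most $1/32$. Integrating along the segment from $\Gamma$ to $\Gamma'$ proves (a).

**Step 3: proof of (b).** An arbitrary change of the entries in one block of height $i$ changes the output of its clipping function by at most $4R_i$. Each passage to a parent multiplies this change by at most $B^{-1/2}$, and the passage from $S_I$ to $Q_I$ does not increase it. For every $\theta$ and every input array, $\Psi(\theta)$ therefore changes by at most
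$$16RR_i\sqrt{\ell B^i}/N'. \tag{10}$$
We apply (10) to the corrupted blocks one at a time.

First suppose that $2^j<BL$. Choose $i\le W$ with $B^i\le2^j<B^{i+1}$. A patch of length at most $2^j$ meets at most $B+1$ blocks of height $i$, and $R_i\le R\rho_j$. The total effect of all such patches is at most
$$32(B+1)R^2\sqrt\ell\sum_j\rho_j\tau_j\le32(B+1)R^2\sqrt\ell\,\delta .$$

Next suppose that $2^j\ge BL$, which is possible only if $BL\le p$. A patch of length at most $2^j$ meets at most $2^{j+1}/L$ blocks of height $W$. The total effect of these patches is at most
$$\frac{2\varepsilon N}L\cdot\frac{16R^2\sqrt{\ell L}}{N'}\le32\varepsilon r_0\le r_0/4 .$$

As a function of the data, $\Psi(\theta)$ is Lipschitz with constant $4R\sqrt{\ell/N'}$. By (G1), for fixed $\theta$ its clean value is within $57R\sqrt\ell\,\delta$ of $m(\theta)$, except with probability $2N^{-10}$. On that event every corrupted value is within
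$$e=C_2\sqrt\ell\,\delta+\tfrac14r_0\,1\{BL\le p\}$$
of $m(\theta)$, where $C_2$ is absolute.

Since $L\le c_0\delta^{-2}$, we can fix $c_0$ so small that $C_2\sqrt\ell\,\delta\le r_0/8$. Then $8e/3\le r_0$. If $BL\le p$, the maximality of $L$ gives $BL>c_0\delta^{-2}$, and so $r_0\le C\sqrt\ell\,\delta$. In either case $e\le C\sqrt\ell\,\delta$.

Apply the deviation bound at the two points $\theta_u\pm8e/3$. By (8), $m$ is at least $4e/3$ at the left point and at most $-4e/3$ at the right point. Thus, with probability at least $1-4N^{-10}$, every corrupted $\Psi$ is positive at the left point and negative at the right point. All its zeros lie between them. ∎

### 7.2 Proof of Lemma 4

For a block $I$ of height $i\le w$, put $\xi_I=\mathcal LS_I-\mathcal L\tilde S_I$. This is an odd function of the entries in $I$, so $\mathbb E\xi_I=0$. By (9),
$$|\xi_I|\le(|\mathcal L\tilde S_I|+1)\,1\{I\text{ is clipped}\}. \tag{11}$$
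At height zero, $\mathcal L\tilde S_I=0$. Unrolling the recursion therefore gives
$$\mathcal L\tilde S_I=\sum_{j<i}V_j,\qquad V_j=B^{-(i-j)/2}\sum_{I'\subset I,\ \text{height }j}\xi_{I'}. \tag{12}$$

We show by induction on the height that
$$\mathbb E\exp|\mathcal L\tilde S_I|\le4. \tag{13}$$
This is clear at height zero. Suppose that it holds for a block $I'$ of height $j$. Then $\mathbb E\exp|\xi_{I'}|\le4\exp(1)$ by (11). Use $e^y\le1+y+y^2e^{|y|}$ and the Cauchy–Schwarz inequality to obtain, for $|\lambda|\le1/4$,
$$\mathbb Ee^{\lambda\xi_{I'}}\le1+C\lambda^2\,\mathbb E\big[e^{|\xi_{I'}|/2}1\{I'\text{ is clipped}\}\big]\le\exp(C_1\lambda^2P_j^{1/2}), \tag{14}$$
where $C_1$ is absolute.

Now assume (13) at all heights below $i$. By (G3) and (14),
$$\mathbb Ee^{\lambda V_j}\le\exp(5C_1\lambda^2P_j^{1/2})\qquad\text{for }|\lambda|\le B^{(i-j)/2}/20. \tag{15}$$
Set $a_j=P_j^{1/4}+20B^{-(i-j)/2}$. Since $\sqrt B=64$, we have $\sum_{j<i}a_j\le\eta+20/63\le1$. Hölder's inequality and (15) with $\lambda=\pm1/a_j$ give
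$$\mathbb Ee^{\pm\mathcal L\tilde S_I}\le\prod_{j<i}\big(\mathbb Ee^{\pm V_j/a_j}\big)^{a_j}\le\exp\Big(5C_1\sum_{j<i}P_j^{1/2}/a_j\Big)\le e^{5C_1\eta}\le2 .$$
This proves (13) at height $i$.

Letting $\lambda\to0$ in (14) and (15) shows that, for a window $I$,
$$\mathbb E\xi_I^2\le2C_1P_w^{1/2},\qquad\mathbb EV_j^2\le10C_1P_j^{1/2}.$$
Since $\mathcal LS_I=\xi_I+\sum_{j<w}V_j$, its $L^2$ norm is at most $\sqrt{10C_1}\,\eta$. ∎

### 7.3 Proof of Lemma 2

Assume $\mu\ne0$. If $q$ is below an absolute constant, take $G_I=\langle\mu_I,z_I\rangle$ at level $j_1$ and $G_I=0$ at the other levels. We may thus assume that $q$ is large. Put
$$\omega_i=(1-i/q)^2\quad(0\le i\le q),\qquad m_i=|\mu|/\sqrt{K_{j_i}}\quad(1\le i\le q).$$

We construct functions $U_I$ and $V_I$ level by level. At level $j_1$, let $U_I=\langle\mu_I,z_I\rangle$. At level $j_i$ with $i>1$, let $U_I$ be the sum of the $V_{I'}$ over the blocks $I'\subset I$ of level $j_{i-1}$. For a deterministic threshold $b_I\ge0$, put
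$$V_I=U_I1\{|U_I|\le b_I\},\qquad G_I=U_I-V_I .$$
All these functions are odd and depend only on $z_I$. We choose the thresholds so that, at level $j_i$,
$$\mathbb EV_I^2\le\omega_i^2|\mu_I|^2,\qquad b_I\le q^4m_i,\qquad\mathbb E|G_I|\le\frac C{q\sqrt{\log q}}\Big(m_i+\frac{|\mu_I|^2}{m_i}\Big). \tag{16}$$
Note that $|\mu_I|\le m_i+|\mu_I|^2/m_i$.

Suppose that the earlier levels have been treated. Put $r=q-i+1$ and $v^2=\mathbb EU_I^2$. By independence,
$$v\le\omega_{i-1}|\mu_I|=r^2q^{-2}|\mu_I|. \tag{17}$$

*Case 1: $r\le32$, or $|\mu_I|\notin[q^{-2}m_i,q^2m_i]$.* Take $b_I=0$. Then
$$\mathbb E|G_I|\le v\le Cq^{-2}(m_i+|\mu_I|^2/m_i),$$
and (16) holds.

*Case 2: Case 1 fails and $v\le\omega_i|\mu_I|$.* Take $b_I=q^2|\mu_I|$. Then $\mathbb E|G_I|\le v^2/b_I\le q^{-2}|\mu_I|$, and (16) holds.

*Case 3: both previous cases fail.* Now $v>\omega_i|\mu_I|\ge q^{-4}m_i$. If $i=1$, then $U_I$ is Gaussian. Otherwise it is a sum of independent centered terms, each bounded by
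$$q^4m_{i-1}\le q^42^{-(q-1)/2}m_i .$$
Let $Y$ be standard normal. The Berry–Esseen theorem gives
$$\sup_y\big|\mathbb P(|U_I|>yv)-\mathbb P(|Y|>y)\big|\le Cq^82^{-q/2}\le q^{-4}. \tag{18}$$

Since $r>32$, there is $\lambda\ge1$ with $\lambda^2\mathbb P(|Y|>\lambda)=8/r$, and $\lambda\asymp\sqrt{\log r}$. Take $b_I=\lambda v$, which is at most $q^4m_i$. For large $q$, (18) implies
$$\frac4{r\lambda^2}\le\mathbb P(|U_I|>\lambda v)\le\frac{12}{r\lambda^2}.$$
The lower bound and (17) give
$$\mathbb EV_I^2\le(1-4/r)v^2\le(1-1/r)^4\omega_{i-1}^2|\mu_I|^2=\omega_i^2|\mu_I|^2 .$$

To bound $\mathbb E|G_I|$, integrate the tail of $|U_I|/v$. Use (18) on $[\lambda,q^2]$ and Chebyshev's inequality beyond $q^2$. This gives
$$\frac{\mathbb E|G_I|}v\le\frac{12}{r\lambda}+\int_\lambda^\infty\mathbb P(|Y|>y)\,dy+2q^{-2}\le\frac C{r\lambda}.$$
By (17),
$$\mathbb E|G_I|\le\frac{Cr|\mu_I|}{q^2\sqrt{\log r}}\le\frac{C|\mu_I|}{q\sqrt{\log q}} .$$
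This establishes (16) in all cases.

At level $j_q$, Case 1 applies, so every $V_I$ vanishes. The sum of all the $G_I$ therefore telescopes to $\langle\mu,z\rangle$. At each level,
$$\sum_I\big(m_i+|\mu_I|^2/m_i\big)=2\sqrt{K_{j_i}}\,|\mu|,$$
which with (16) gives the first bound of the lemma. The second follows from $\mathbb EG_I^2\le\mathbb EU_I^2\le|\mu_I|^2$. ∎
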